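# A SHARP HIGH-CONFIDENCE BOUND FOR ESTIMATING A CONVEX HAZARD FUNCTION AT ALL AGES

Claude

*Autonomous unpublished manuscript*

Let $H=-\log(1-F)$ be the hazard function of a continuous distribution with increasing failure rate (IFR). Wang (1986) gave a convex estimator of $H$, depending on a prescribed age $\lambda$, that is asymptotically minimax on $[0,\lambda]$. We study how well a single convex estimator can do at all ages. Risk is the large-sample maximal probability, over distributions with $H(\lambda)\le T$, of an error exceeding $r[(e^T-1)/n]^{1/2}$. For the error at the point $\lambda$, we prove that every convex estimator loses a factor of two: for almost every $(\lambda,T)$, the ratio of its risk to the minimax risk has upper limit at least 2 as $r\to\infty$. An explicit estimator, free of $\lambda$, $T$ and $r$, attains this constant. For the supremum of the error over $[0,\lambda]$, the risk ratio of the same estimator tends to 1 as $r\to\infty$, for every $\lambda$ and $T$. The proof uses a distributional form of Marshall's lemma for Brownian motion with convex drift.

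*Key words and phrases.* Increasing failure rate, greatest convex minorant, minimax lower bound, Marshall's lemma.

## 1. Introduction.

This paper concerns estimators of a hazard function that are required to be convex. Kiefer and Wolfowitz (1976) showed that a concave distribution function has an asymptotically minimax estimator that is itself concave. Millar (1979) established the asymptotic minimaxity of the empirical distribution function in the IFR class, and Wang (1986) took up the problem of respecting that constraint.

Wang considered two greatest convex minorants (GCMs) of the empirical hazard function $H_n$. The first, $C_n^\lambda$, is computed on $[0,\lambda]$. By the lemma of Marshall (1970) it inherits the optimality of $H_n$ on that interval, but a change of $\lambda$ changes the fitted distribution. The second, $C_n^*$, is computed on the whole line. For each fixed uniformly convex $H$, it is $n^{1/2}$ equivalent to $H_n$ on every $[0,\lambda]$ with $F(\lambda)<1$. In her Section 6, Wang observed that this equivalence is not uniform and that Marshall's lemma does not apply. She therefore obtained no minimax property for $C_n^*$.

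This leaves the question of what any one convex estimator can achieve for all $\lambda$ together. We answer it at high confidence levels, for continuous IFR distributions. Let $\Psi$ be the standard normal tail probability. With risk defined as in Section 2, the minimax risk is $2\Psi(r)$ for the error at $\lambda$. For the largest error on $[0,\lambda]$ it is asymptotic to $4\Psi(r)$ as $r\to\infty$.

We show that for every convex estimator and almost every $(\lambda,T)$, the risk at the single point $\lambda$, divided by $\Psi(r)$, has upper limit at least 4. We then construct a convex estimator whose risk on the whole of $[0,\lambda]$ is $(4+o(1))\Psi(r)$ for all $\lambda$ and $T$. In this limit, therefore, using one IFR fit for all ages doubles the pointwise risk and costs nothing under Wang's supremum loss.

The Kiefer–Wolfowitz theorem has since been extended by Durot and Lopuhaä (2014), Beare and Fang (2017) and Fang (2019). Inequalities of Marshall's type for other estimators are due to Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018). Kelly (1989) showed that isotonic regression stochastically reduces the error in each of several ordered normal means. The behavior of the cumulative estimator on a flat stretch was studied by Carolan and Dykstra (2001) and Carolan (2002). These results concern particular estimators. We know of no earlier bound of the present kind for all convex estimators, nor of an earlier estimator shown to attain it.

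Section 2 defines the risks and the estimator. Section 3 contains the lower bound (Theorem 1). Section 4 gives the distributional form of Marshall's lemma (Theorem 2), and Section 5 shows that the lower bound is attained (Theorem 3). Section 6 is a summary. Two propositions are proved in the appendixes.

## 2. Notation and construction of the estimator.

All sampled distributions are continuous and supported in $[0,\infty)$. Such an $F$ is IFR if $H$ is convex. The sample is $X_1,\dots,X_n$, its empirical distribution function is $F_n$, and $H_n=-\log(1-F_n)$. We write $W$ for standard Brownian motion, $\varphi$ for the standard normal density, and

$$v(t)=e^t-1,\qquad \sigma(t)=v(t)^{1/2}.$$

The variables $H(X_i)$ are standard exponential. Consequently the law of the process $n^{1/2}[H_n(H^{-1}(t))-t]$ does not depend on $F$, and this process converges on compact intervals to $W(v(t))$.

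**DEFINITION 1.** A *convex estimator* is a sequence $C_n(x)$ with values in $[0,\infty]$, jointly Borel in $x$ and the sample, and convex in $x$.

**DEFINITION 2.** Let $\mathscr F(\lambda,T)$ be the class of IFR distributions with $H(\lambda)\le T$. The *pointwise risk* of an estimator is

$$R(\lambda,T,r)=\limsup_{n\to\infty}\ \sup_{F\in\mathscr F(\lambda,T)}\Pr\nolimits_F\{n^{1/2}|C_n(\lambda)-H(\lambda)|>r\sigma(T)\}.$$

The *supremum risk* $\bar R(\lambda,T,r)$ is defined in the same way, with the error $\|C_n-H\|_\lambda=\sup_{0\le x\le\lambda}|C_n(x)-H(x)|$.

The bound $T$ is needed because the asymptotic variance $v(H(\lambda))$ is otherwise unbounded. Over all estimators, convex or not,

$$\inf R=2\Psi(r),\qquad \inf\bar R=\Pr\{\max_{[0,1]}|W|>r\}\sim4\Psi(r)\quad(r\to\infty).\tag{2.1}$$

These are instances of the local asymptotic minimax theorem, as in Millar (1979) and Wang (1986, Section 6). One applies it at a failure rate proportional to $x$, where all small smooth perturbations with compact support remain IFR. Both values are attained by $H_n$. They are also attained by $C_n^\lambda$, by Marshall's lemma and because $C_n^\lambda(\lambda)=H_n(\lambda)$. We use (2.1) only to express our bounds as ratios.

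The estimator $C_n^*$ has $R(\lambda,T,r)=1$ for all $\lambda,T,r$. To see this, let $F$ be exponential with $H(\lambda)=T$. Then $C_n^*(\lambda)\le\lambda H_n(x)/x$ for every $x>\lambda$. Since $\inf_{t>T}W(v(t))/t=-\infty$ almost surely, $n^{1/2}[C_n^*(\lambda)-T]\to-\infty$ in probability.

Thus distant observations can pull the minorant too far down. We prevent this by placing a floor under $H_n$. Let

$$D_i=(n-i)(X_{(i+1)}-X_{(i)}),\qquad 1\le i<n,$$

and let $(\hat D_i)$ be the nonincreasing least squares fit to $(D_i)$. The maximum likelihood estimator $\hat H_n$ of Grenander (1956) and Marshall and Proschan (1965) vanishes up to $X_{(1)}$, has slope $1/\hat D_i$ between $X_{(i)}$ and $X_{(i+1)}$, and is infinite from $X_{(n)}$ on.

**DEFINITION 3.** The estimator $\tilde C_n$ is the GCM, on the whole line, of

$$Y_n=\max\{H_n,\ \hat H_n-n^{-1/2}\}.$$

The function $1-\exp(-\tilde C_n)$ is an IFR distribution function, with an atom at $X_{(n)}$.

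We close this section with a Brownian calculation. For $r>0$ and $X=W+r$, put

$$a_0=\inf_{0\le w<1}\frac{X(w)}{1-w},\qquad b_0=\inf_{w>1}\frac{X(w)}{w-1}.$$

Given $X(1)=x>0$, the process $X(w)/(1-w)$ is a Brownian motion in the time $w/(1-w)$, started at $r$ and with drift $x$. Brownian motion crosses the line $x+mu$, $m>0$, with probability $e^{-2xm}$. It follows that

$$\text{given }X(1)=x>0,\quad r-a_0\text{ and }-b_0\text{ are independent exponentials of rate }2x.\tag{2.2}$$

## 3. A lower bound for all convex estimators.

The constant 4 comes from the following known law; see Groeneboom (1983) and Carolan and Dykstra (2001).

**LEMMA 1.** *Let $-K$ be the value at 1 of the GCM of $W$ on $[0,\infty)$. Then $K$ has density $4x\Psi(x)$, $x>0$. Hence $\Pr\{K>r\}\sim4\Psi(r)$ as $r\to\infty$, and $e^{-y^2/2}Ee^{yK}\to4$ as $y\to\infty$.*

PROOF. Up to a null set, $K>r$ means that $X(1)<0$, or that $X(1)>0$ and $a_0+b_0<0$. By (2.2),

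$$\Pr\{K>r\}=\Psi(r)+\int_0^\infty\varphi(x-r)(1+2xr)e^{-2xr}\,dx=2\Psi(r)+2r[\varphi(r)-r\Psi(r)].$$

Differentiation gives the density. The limits follow because $x\Psi(x)/\varphi(x)$ is bounded and tends to 1. □

**THEOREM 1.** *For every convex estimator, and for Lebesgue almost every $(\lambda,T)\in(0,\infty)^2$,*

$$\limsup_{r\to\infty}\frac{R(\lambda,T,r)}{\Psi(r)}\ge4.$$

The idea is that an estimator with risk $O(\Psi(r))$ can hardly exceed the efficient estimator on a short stretch of constant failure rate. Being convex, it must then lie below the GCM of the efficient estimator, and Lemma 1 applies.

PROOF. There are three steps.

STEP 1. *Choice of a distribution.* We first check that $R$ is Borel in $(\lambda,T)$. The distributions considered are absolutely continuous, so they form a separable set in total variation. The probability in Definition 2 is lower semicontinuous in $F$ for that distance. Replacing $H$ by $(1-\varepsilon)H$ shows that the supremum may be restricted to $H(\lambda)<T$, and hence to the members of a fixed countable dense set. This proves measurability.

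Suppose the theorem is false. Then for some integer $N$ the set

$$A=\{(\lambda,T):R(\lambda,T,r)\le(4-1/N)\Psi(r)\text{ for all }r\ge N\}$$

meets a compact rectangle in positive measure. (It is measurable because $R$ is monotone in $r$.) With $C=\max\{4,1/\Psi(N)\}$,

$$R(\lambda,T,r)\le C\Psi(r)\qquad\text{for }(\lambda,T)\in A,\ r\ge0.\tag{3.1}$$

Choose $c>2T/\lambda$ throughout the rectangle. By Fubini's theorem, some line of slope $c$ meets $A$, within the rectangle, in a set of positive linear measure. Let $(x_0,t_0)$ be a density point of that set.

Let $F_0$ have failure rate $2t_0x/x_0^2$ for $0\le x<x_0$ and $c$ for $x\ge x_0$. Then $F_0$ is IFR, and the graph of its hazard function $H_0$ follows the chosen line from $x_0$ on.

Fix $0<s_1<\dots<s_m$, with $s_k=1$ for some $k$. As $\Delta\downarrow0$, the density property supplies points $(\lambda_j,t_j)\in A$ with

$$t_j=H_0(\lambda_j)=t_0+s_j\Delta+o(\Delta).$$

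Constants below do not depend on $\Delta$.

STEP 2. *The estimator cannot lie much above the efficient one.* Use the inner product $\langle f,g\rangle=\int_0^\infty fg\,e^{-t}dt$. With $\xi_i=H_0(X_i)$ and bounded $g$, put

$$S_n(g)=n^{-1/2}\sum_{i=1}^n\Big[g(\xi_i)-\int_0^{\xi_i}g(t)\,dt\Big].$$

Under $F_0$ these sums are asymptotically jointly normal, with mean zero and covariance $\langle\cdot,\cdot\rangle$.

Let $f_j(t)=e^t1\{t\le t_j\}$. Let $g_j$ be its orthogonal projection on the multiples of $e^{\min(t,t_0)}1\{t\le t_j\}$; the multiple is positive. Then

$$\int_0^{t_j}g_j\,dt=\langle f_j,g_j\rangle=\|g_j\|^2,$$

and

$$v(t_j)-\|g_j\|^2=\|f_j-g_j\|^2\le\int_{t_0}^{t_j}(e^t-e^{t_0})^2e^{-t}dt=O(\Delta^3).\tag{3.2}$$

Fix $\Delta$. By (3.1), the errors $e_{nj}=n^{1/2}[C_n(\lambda_j)-t_j]$ are asymptotically tight under $F_0$. Along a subsequence,

$$(e_{nj},S_n(f_j),S_n(g_j))_{j\le m}\Rightarrow(e_j,Z_j,S_j)_{j\le m}.$$

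The vector $(Z_j)$ has the law of $(W(v(t_j)))$. Since $C_n$ is convex and $H_0$ is linear beyond $x_0$, the points $(t_j,e_j)$ lie on a convex curve almost surely.

For $u>0$, multiply the failure rate of $F_0$ by $1-un^{-1/2}g_j(H_0(x))$. For large $n$, the new rate increases on $[0,x_0)$, jumps upward at $x_0$ and $\lambda_j$, and is otherwise constant. Its hazard function at $\lambda_j$ equals $t_j-un^{-1/2}\|g_j\|^2$. The new distribution therefore belongs to $\mathscr F(\lambda_j,t_j)$. Its log likelihood ratio against $F_0$ is

$$-uS_n(g_j)-u^2\|g_j\|^2/2+o_p(1).$$

By Le Cam's third lemma, the limiting error under these distributions is $e_j+u\|g_j\|^2$, taken under the measure with density $\exp(-uS_j-u^2\|g_j\|^2/2)$. By (3.1), it exceeds $z\ge0$ with probability at most $C\Psi(z/\sigma(t_j))$. Its moment generating function at $u$ is thus at most $(1+C)e^{u^2v(t_j)/2}$. Equivalently,

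$$Ee^{u(e_j-S_j)}\le(1+C)\exp\{u^2[v(t_j)-\|g_j\|^2]/2\},\qquad u>0.$$

Also, $S_j-Z_j$ is centered normal with variance $O(\Delta^3)$. Chernoff's bound and (3.2) give constants $C',c'>0$ such that

$$\Pr\{e_j>Z_j+\Delta^{3/4}\text{ for some }j\}\le C'\exp(-c'\Delta^{-3/2}).\tag{3.3}$$

STEP 3. *The effect of convexity.* Let $\check Z$ be the value at $t_k$ of the GCM of the points $(t_j,Z_j)$. Outside the event in (3.3), $e_k\le\check Z+\Delta^{3/4}$. By Brownian scaling,

$$\check Z\overset{d}{=}W(v(t_0))-(e^{t_0}\Delta)^{1/2}K_\Delta,$$

with $K_\Delta$ independent of $W(v(t_0))$. As $\Delta\to0$, $K_\Delta$ converges in law to $K_s$, where $-K_s$ is the value at 1 of the GCM of the points $(s_j,W(s_j))$.

Fix $y>0$ and take $r=y\sigma(t_0)(e^{t_0}\Delta)^{-1/2}$. The bound in (3.3) is then $o(\Psi(r))$. Moreover,

$$r\Delta^{3/4}\to0,\qquad \sigma(t_k)/\sigma(t_0)=1+[y^2/2+o(1)]r^{-2}.$$

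Hence, for small $\Delta$,

$$(4-1/N)\Psi(r)\ge\Pr\{e_k<-r\sigma(t_k)\}\ge E\,\Psi\Big(r+\frac{y^2/2-yK_\Delta+o(1)}r\Big)-o(\Psi(r)).$$

Since $\Psi(r+x/r)/\Psi(r)\to e^{-x}$ locally uniformly, Fatou's lemma yields

$$4-1/N\ge e^{-y^2/2}Ee^{yK_s}.$$

Let the finite set $\{s_j\}$ increase to a dense subset of $(0,\infty)$, so that $K_s\uparrow K$. Letting $y\to\infty$ then contradicts Lemma 1. □

REMARK 1. Asymptotic minimaxity at $(\lambda,T)$ for all bounded, continuous, nondecreasing losses of the absolute pointwise error implies $R=2\Psi(r)$ for every $r$. A convex estimator can therefore have this property only on a null set of pairs. Some exceptional set is unavoidable, since $C_n^\lambda$, continued linearly, has the property on $\{\lambda\}\times(0,\infty)$.

REMARK 2. Theorem 1 remains true for the uniformly convex hazard functions of Wang's Theorem 3, provided no common convexity constant is imposed. Adding a small quadratic to $(1-\varepsilon)H$ shows that these are dense in $\mathscr F(\lambda,T)$. By the lower semicontinuity in Step 1, the risk is unchanged.

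## 4. Marshall's lemma on an initial interval.

When a GCM is computed beyond $\lambda$, its error on $[0,\lambda]$ is not bounded by the noise on that interval. We show that a sharp bound nevertheless holds in distribution. The first lemma reduces the additional downward error to the single point $\lambda$.

**LEMMA 2.** *Let $h$ be convex and let $Y\ge h-\varepsilon$ up to $\lambda$. Suppose some line $\ell\le Y$ satisfies $\ell(\lambda)=h(\lambda)-\varepsilon$. Then the GCM of $Y$ is at least $h-\varepsilon$ up to $\lambda$.*

PROOF. The function $(h-\varepsilon-\ell)_+$ is convex, nonnegative and zero at $\lambda$. It remains convex when replaced by zero beyond $\lambda$. Adding $\ell$ gives a convex minorant of $Y$ with the required property. □

Let $0\le w_-<1<w_+\le\infty$. Let $G\ge0$ be continuous on $[w_-,w_+)$, with $G(1)=0$ and $G(w)/(1-w)$ nonincreasing on $[w_-,1)$. Put

$$a(f)=\inf_{w_-\le w<1}\frac{f(w)+G(w)}{1-w},\qquad b(f)=\inf_{1<w<w_+}\frac{f(w)+G(w)}{w-1}.$$

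For $r>0$ and $\frac12<\gamma\le1$, define

$$A_-=\{W>-r\text{ on }[0,1],\ \ \gamma a(W+r)+b(W+r)\ge0\}.$$

Let $A_+$ be the event that $W<r$ on $[0,1]$, or that both of the following hold:

(i) for some $\rho\in[w_-,1)$, $W<r$ on $[0,\rho]$ and $W(\rho)+G(\rho)\le r$;

(ii) $W(1)<r$, or else $W(1)>r$ and $\gamma a(W-r)+b(W-r)<0$.

Conditions (i) and (ii) describe paths whose excursions above $r$ are removed by convexification. The next result says that, for $\gamma=1$, these paths make up for the additional downward errors. Values $\gamma<1$ provide a tolerance needed in Section 5.

**PROPOSITION 1.** *With $d(\gamma)=(2\gamma-1)^{-1}+2(2\gamma-1)^{-2}-3$,*

$$\Pr(A_-^c)+\Pr(A_+^c)\le[4+d(\gamma)]\Psi(r).$$

PROOF. See Appendix 1.

**THEOREM 2.** *Let $h$ be finite, continuous and convex on $[0,\infty)$, and let $\check h$ be the GCM of $h+W$ on $[0,\infty)$. For all $\lambda,r>0$,*

$$\Pr\{\|\check h-h\|_\lambda>r\lambda^{1/2}\}\le4\Psi(r).$$

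*The constant 4 cannot be reduced.*

PROOF. Rescale so that $\lambda=1$, and subtract a supporting line of $h$ at 1. Apply Proposition 1 with $G=h$, $w_-=0$, $w_+=\infty$ and $\gamma=1$.

On $A_-$, the line through $(1,-r)$ with slope $-a(W+r)$ lies below $h+W$. Lemma 2 gives $\check h\ge h-r$ on $[0,1]$.

If $W<r$ on $[0,1]$, then $\check h\le h+r$ there. Under (i) and (ii), this bound holds on $[0,\rho]$, and $\check h(\rho)\le r$. Condition (ii) gives $\check h(1)\le r$, either directly or by a chord across 1. Convexity then gives $\check h\le r\le h+r$ on $[\rho,1]$.

Sharpness follows from Lemma 1, with $h=0$. □

## 5. Attainment of the lower bound.

Fix $T$ and write $\sigma=\sigma(T)$. As in Section 4 of Wang (1986), we transform the observations by a convex function, here $H$ itself. We also measure time by variance:

$$t(w)=\log(1+\sigma^2w),\qquad x(w)=H^{-1}(t(w)).$$

Here $x(0)$ is the left endpoint of the support, and $t(1)=T$. Let

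$$W_n(w)=n^{1/2}\sigma^{-1}(H_n-H)(x(w)),\qquad Q_n(w)=n^{1/2}\sigma^{-1}(\hat H_n-H)(x(w)).$$

Generate the samples for all $F$ from one exponential sample. Then $W_n$ does not depend on $F$, and we may assume that $\sup_{[0,2]}|W_n-W|\to0$ in probability. All $o_p$ terms below are uniform in $F$.

**PROPOSITION 2.** *For each $\zeta>0$ there is $N=N(T,\zeta)$ such that, for all $s>0$ and $z>\zeta$,*

$$\limsup_n\sup_F\Pr\Big\{\sup\,[c_1Q_n(w_1)+c_2Q_n(w_2)]>z\Big\}\le Ne^{-(z-\zeta)^2/(2s^2)}.$$

*Here $F$ ranges over the continuous IFR distributions. The inner supremum is over $|c_i|\le1$ and $w_i\in[0,2]$ with $\operatorname{Var}[c_1W(w_1)+c_2W(w_2)]\le s^2$.*

PROOF. See Appendix 2.

**THEOREM 3.** *For every $T>0$, as $r\to\infty$,*

$$\limsup_n\ \sup_{\lambda>0}\ \sup_{F\in\mathscr F(\lambda,T)}\Pr\nolimits_F\{n^{1/2}\|\tilde C_n-H\|_\lambda>r\sigma(T)\}\le(4+o(1))\Psi(r).$$

PROOF. It is enough to treat the largest admissible age, $\lambda=x(1)$. To the left of $x(0)$, both $H$ and $\tilde C_n$ vanish. Call a family of events *negligible* if $\limsup_n\sup_F$ of their probabilities is $o(\Psi(r))$. We proceed in five steps.

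STEP 1. *Coordinates.* Let $\ell_0$ be a supporting line of $H$ at $\lambda$. For a function $f$ of age, write

$$f^\#(w)=n^{1/2}\sigma^{-1}(f-\ell_0)(x(w)),\qquad G=H^\#.$$

The function $t-\ell_0(H^{-1}(t))$ is convex and nonnegative, and vanishes at $T$. It is therefore nonincreasing on $[0,T]$. Since $t(w)$ is concave, $G$ is convex on $[0,1]$. Thus $G$ satisfies the assumptions of Proposition 1.

With $c=1/(2\sigma)$ and $V_n=Q_n-2c$, we have

$$Y_n^\#=G+\max(W_n,V_n).$$

Put $\chi(w)=e^T\sigma^{-2}[t(w)-T]$, so that $\chi(1)=0$ and $\chi'(1)=1$. The line

$$\ell_{y,p}=\ell_0+\sigma n^{-1/2}[y+pe^T\sigma^{-2}(\ell_0-T)]$$

has $\ell_{y,p}^\#=y+p\chi-p\beta_nG$, where $\beta_n=e^T\sigma^{-1}n^{-1/2}$. Hence, for any function $f$ of $w$,

$$f+G-\ell^\#_{y,p}=(1+p\beta_n)(f+G-y-p\chi)-p\beta_n(f-y-p\chi).\tag{5.1}$$

Suppose $f$ and $p$ are bounded in probability, uniformly in $F$. By (5.1), an inequality between $f+G$ and $y+p\chi$ at points of $[0,2]$ gives the same inequality with $\ell^\#_{y,p}$, up to $o_p(1)$. This holds however large $G$ may be.

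Fix $0<\varepsilon<1/10$, and let $\kappa=1-\varepsilon$ and $\gamma=\kappa^5$. Choose $\eta\in(0,1)$ so that

$$\kappa|w-1|\le|\chi(w)|\le\kappa^{-1}|w-1|\qquad\text{for }|w-1|\le\eta.\tag{5.2}$$

Let $\eta_r=r^{-3/2}$, with $r$ so large that $\eta_r<\eta$. Define $a$, $b$ and $A_\pm$ using $w_\pm=1\pm\eta_r$.

STEP 2. *The floor.* Put $\delta=\kappa^3\varepsilon\eta$. Outside a negligible event,

$$V_n\le r-c\quad\text{on }[0,1+\eta_r],\tag{5.3}$$

and

$$V_n(1)<-r\ \Longrightarrow\ V_n(w)\ge-r\min(w,1)-\delta r\quad\text{for }w=1\pm\eta.\tag{5.4}$$

For (5.3), use Proposition 2 with $z=r+c$, $\zeta=c/2$ and $s^2=1+\eta_r$. The resulting bound is $o(\Psi(r))$ because $r\eta_r\to0$.

If (5.4) fails at $w$, put $\omega=\min(w,1)$. Then

$$-(1-\delta\omega)Q_n(1)-\delta Q_n(w)>(1+\delta^2)r-4c.$$

The corresponding Brownian variance is $1+\delta^2\operatorname{Var}[W(w)-\omega W(1)]\le1+\delta^2$. Proposition 2 bounds the probability by $\exp[-(1+\delta^2)r^2/2+O(r)]$, which is $o(\Psi(r))$.

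STEP 3. *Three Brownian estimates.* Let $X=W+r$, with $a_0,b_0$ as in (2.2). Under the density proportional to $\varphi(r+x)$ on $x>0$, the variable $rx$ is stochastically smaller than a standard exponential. Therefore

$$\Pr\{X(1)>0,\ 0<a_0<\varepsilon r\}=\int_0^\infty\varphi(r+x)(e^{2\varepsilon rx}-1)\,dx\le4\varepsilon\Psi(r).\tag{5.5}$$

Next let $B=\{X>0\text{ on }[0,1],\ \gamma a_0+b_0<0\}$. Outside a negligible event, $B$ implies

$$\begin{aligned}\kappa r\le X(w)/(1-w)\le r/\kappa\quad&\text{for }0\le w\le1-\eta_r,\\ X(w)\ge-\kappa^3\varepsilon r(w-1)\quad&\text{for }w\ge1+\eta_r.\end{aligned}\tag{5.6}$$

Indeed, by (2.2), the density of $X(1)$ on $B$ is at most $2xr\,e^{2(1-\gamma)xr}\varphi(r+x)$. Thus $\Pr\{B,X(1)>L/r\}/\Psi(r)$ is arbitrarily small for large fixed $L$, uniformly in large $r$.

The event $\{0<X(1)\le L/r\}$ has probability $O(\Psi(r))$. Given any such value of $X(1)$, the ratio $X(w)/(1-w)$ differs from $r$ by $O_p(r^{3/4})$, uniformly on $[0,1-\eta_r]$. Also $\sup_{w\ge1+\eta_r}|X(w)-X(1)|/(w-1)=O_p(r^{3/4})$. The conditional probability that (5.6) fails therefore tends uniformly to zero, which proves the claim.

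Finally, outside a negligible event,

$$\max_{[0,1]}W\ge r\ \Longrightarrow\ W\ge r-c\quad\text{on }[1-\eta_r,1+\eta_r].\tag{5.7}$$

The argument is the same. By reflection,

$$\Pr\{\max_{[0,1]}W\ge r,\ |W(1)-r|>L/r\}=2\Psi(r+L/r)\le2e^{-L}\Psi(r).$$

The event $\{|W(1)-r|\le L/r\}$ has probability $O(\Psi(r))$. Given it, the oscillation of $W$ on $[1-\eta_r,1+\eta_r]$ tends to zero in probability.

From now on we exclude these negligible events, the event in (5.5), and $A_-^c\cup A_+^c$. We fix $r$ and let $n\to\infty$.

STEP 4. *Downward errors.* We have $X>0$ on $[0,1]$ and $a_0\ge\varepsilon r$. We claim that there is a number $q$ with

$$\begin{gathered}\varepsilon r\le q\le r+G(1-\eta)/\eta,\\ X+G\ge q(1-w)\ \text{ on }[0,1],\qquad X+G\ge-\kappa^3q(w-1)\ \text{ on }[1,\infty).\end{gathered}\tag{5.8}$$

Outside $B$, take $q=a_0$, which is at most $r$.

On $B$, put $g=G(1-\eta_r)/\eta_r$ and take $q=\min\{a(X),\kappa r+g\}$. The bounds on $q$ and the inequality on $[0,1]$ follow from $a(X)\ge a_0$, from (5.6), and from the monotonicity of $G(w)/(1-w)$. By (5.6), $a(X)\le r/\kappa+g$, so $q\ge\kappa^2a(X)$. On $A_-$ this gives $b(X)\ge-\kappa^3q$, which is the last inequality of (5.8) up to $1+\eta_r$. Beyond that point it follows from (5.6).

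Replacing $q$ by its minimum with $\max\{\varepsilon r,-b_0/\kappa^3\}$ preserves (5.8). We may thus assume that $q$ is bounded by a random variable free of $F$ and $n$.

Fix $\zeta>0$, and put $p=\kappa^2q$ and $\ell=\ell_{-r-\zeta,-p}$. The statements in the rest of this step hold outside an event whose probability tends to zero uniformly in $F$. In particular, $x(2)<X_{(n)}$.

By (5.2) and (5.8), $W+G\ge-r-p\chi$ on $[1-\eta,1+\eta]$. Hence (5.1) gives

$$H_n\ge\ell\quad\text{on }[x(1-\eta),x(1+\eta)].$$

Suppose first that $V_n(1)<-r-\zeta$. By (5.4) and (5.8),

$$(V_n+G)(1-\eta)\ge-r+\kappa r\eta+G(1-\eta)\ge-r+\kappa q\eta\ge-r-p\chi(1-\eta),$$

$$(V_n+G)(1+\eta)\ge-r-\kappa^3\varepsilon r\eta+G(1+\eta)\ge-r-p\chi(1+\eta).$$

Apply (5.1), with $f$ equal to the constant lower bounds just used for $V_n$. It shows that the convex function $\hat H_n-n^{-1/2}-\ell$ is nonnegative at $x(1\pm\eta)$. This function is negative at $\lambda$, so it is nonnegative everywhere outside $[x(1-\eta),x(1+\eta)]$. Thus $\ell\le Y_n$ on the whole line.

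If instead $V_n(1)\ge-r-\zeta$, take a supporting line of $\hat H_n-n^{-1/2}$ at $\lambda$ and lower it until it passes through $(\lambda,\ell(\lambda))$. This line also lies below $Y_n$.

Since $W_n\ge-r-\zeta$ on $[0,1]$, Lemma 2 gives in both cases

$$n^{1/2}(\tilde C_n-H)\ge-(r+\zeta)\sigma\quad\text{on }[0,\lambda].$$

STEP 5. *Upward errors.* We show that $\tilde C_n^\#\le G+r+o_p(1)$ on $[0,1]$.If $W<r$ on $[0,1]$, this follows from $\tilde C_n\le Y_n$ and (5.3). Otherwise (i) and (ii) of Section 4 hold, and the same reasoning applies on $[0,\rho]$. By (5.3) and (5.7),

$$\tilde C_n^\#\le G+W+o_p(1)\quad\text{on }[1-\eta_r,1+\eta_r].\tag{5.9}$$

In particular, $\tilde C_n^\#(\rho)\le r+o_p(1)$. We claim that also $\tilde C_n^\#(1)\le r+o_p(1)$. This is immediate when $W(1)<r$.

When $W(1)>r$, the infimum $\alpha=a(W-r)$ is attained at some $w_1<1$. By (i), $\alpha\le0$. Moreover, $|\alpha|\le\sup_{0\le w<1}[r-W(w)]/(1-w)$, which is finite and free of $F$. By (ii), there is $w_2\in(1,1+\eta_r)$ with

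$$(W+G)(w_2)<r+\gamma|\alpha|(w_2-1).$$

Take $p=\kappa|\alpha|$. Since $\gamma\le\kappa^2$, (5.2) shows that $W+G\le r+p\chi$ at both $w_1$ and $w_2$. By (5.1) and (5.9), $\tilde C_n^\#\le\ell_{r,p}^\#+o_p(1)$ at these points. The claim follows from the convexity of $\tilde C_n-\ell_{r,p}$.

Convexity of $\tilde C_n-\ell_0$ now gives $\tilde C_n^\#\le r+o_p(1)$ on $[\rho,1]$. As $G\ge0$, the upward bound follows.

Combining the steps with Proposition 1, the limiting maximal probability that $n^{1/2}\|\tilde C_n-H\|_\lambda>(r+\zeta)\sigma$ is at most

$$[4+d(\kappa^5)+4\varepsilon+o(1)]\Psi(r).$$

The $o(1)$ term, as $r\to\infty$, does not depend on $\zeta$. Take $\zeta=r^{-2}$, so that $\Psi(r+\zeta)\sim\Psi(r)$, and then let $\varepsilon\to0$. □

Theorems 1 and 3, together with (2.1), give the following.

**COROLLARY 1.** *For $\tilde C_n$ and every $(\lambda,T)$, the ratio of the supremum risk to its minimax value tends to 1 as $r\to\infty$. The ratio of the pointwise risk to its minimax value has upper limit at most 2. No convex estimator makes the latter upper limit smaller than 2 on a set of pairs $(\lambda,T)$ of positive measure.*

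## 6. Summary.

The conclusions concern continuous IFR distributions, with the limit in $n$ taken before the limit in $r$.

1. If the age $\lambda$ is fixed beforehand, Wang's $C_n^\lambda$ attains both minimax values in (2.1) for every $r$.
2. If one convex estimator must serve at all ages, its pointwise risk ratio has upper limit at least 2 as $r\to\infty$, for almost every $(\lambda,T)$.
3. The GCM of $\max\{H_n,\hat H_n-n^{-1/2}\}$ attains the factor 2. Its supremum risk ratio tends to 1 for every $(\lambda,T)$.
4. We have not determined the best simultaneous performance at a single fixed $r$. In particular, we do not know whether some convex estimator attains the second value in (2.1) exactly, for all $\lambda$, $T$ and $r$.

## APPENDIX 1

**Proof of Proposition 1.** For $x>0$ and real $m$, let

$$\pi_x(m)=\Pr\{W(u)>x+mu+G(1+u)\text{ for some }0<u<w_+-1\}.$$

This is nonincreasing in $x$ and in $m$, and $\pi_x(m)\le e^{-2xm}$ for $m\ge0$.

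**LEMMA 3.** *If $0\le\nu\le\mu$, then $\pi_x(\mu)\le e^{-x(\mu+\nu)}\pi_x(-\nu)$.*

PROOF. Let $\vartheta$ be the infimum of the $u\in(0,w_+-1)$ with $W(u)>x+G(1+u)$. By the Cameron–Martin formula,

$$e^{xm}\pi_x(m)=E\big[\exp\{-mG(1+\vartheta)-m^2\vartheta/2\};\ \vartheta<\infty\big].$$

Since $G\ge0$, the integrand at $m=\mu$ is at most its value at $m=-\nu$. □

We also use the path decomposition of Williams (1974). Consider Brownian motion with drift $x>0$ started at $y$. Its overall minimum $m$ has density $2xe^{-2x(y-m)}$ on $m<y$. Given $m$, the process runs as Brownian motion with drift $-x$ until it hits $m$. It then continues independently as $m+J$, where

$$J(0)=0,\qquad dJ=d\beta+x\coth(xJ)\,d\theta,$$

and $\beta$ is a standard Brownian motion.

PROOF OF PROPOSITION 1. Both $r+W$ and $r-W$ are Brownian motions started at $r$. Let $X$ be such a process, let $\tau$ be its first zero, and put

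$$\rho=\inf\{w\ge w_-:X(w)\ge G(w)\}.$$

Define

$$\Lambda=\{\tau>1,\ \gamma a(X)+b(X)<0\},$$

$$\Gamma=\{\rho<\tau\le1\}\cap\big(\{X(1)>0\}\cup\{X(1)<0,\ \gamma a(-X)+b(-X)<0\}\big).$$

Since $\Pr\{\tau\le1\}=2\Psi(r)$,

$$\Pr(A_-^c)=2\Psi(r)+\Pr(\Lambda),\qquad\Pr(A_+^c)\le2\Psi(r)-\Pr(\Gamma).$$

We must show that $\Pr(\Lambda)-\Pr(\Gamma)\le d(\gamma)\Psi(r)$.

Both events are contained in $\{\rho<\min(\tau,1)\}$. On this event, condition on the path up to the stopping time $\rho$, and write $\Pr_\rho$ for the conditional probability. Put

$$s=1-\rho,\qquad y=X(\rho)/s,$$

and let $\varphi_s$ be the $N(0,s)$ density. Use the time $\theta=(1-w)^{-1}-s^{-1}$, and set

$$\hat X(\theta)=\frac{X(w)}{1-w},\qquad\hat G(\theta)=\frac{G(w)}{1-w},\qquad\rho\le w<1.$$

Given $X(1)$, the process $\hat X$ is Brownian motion started at $y$ with drift $X(1)$. It is independent of the increments after time 1.

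*The event $\Gamma$.* For $x>0$, let $U$ be Brownian motion started at $y$ with drift $-x$, and put

$$M=\sup_{\theta\ge0}[U(\theta)-\hat G(\theta)],\qquad p(x)=E\,\pi_x(-\gamma M).$$

We have $M\ge0$ because $X(\rho)\ge G(\rho)$. The function $p$ is nonincreasing, since $M$ decreases pathwise with $x$.

Paths that hit zero and end at $x>0$ have density $\varphi_s(x+sy)$, by reflection. Paths ending at $-x$ have the same density. For the latter, $\hat X$ has the law of $U$, and $a(-X)\le-\sup(\hat X-\hat G)$. Hence

$$\Pr\nolimits_\rho(\Gamma)\ge\int_0^\infty\varphi_s(x+sy)[1+p(x)]\,dx.\tag{A1.1}$$

*The event $\Lambda$.* If $\rho>w_-$, then $X(\rho)=G(\rho)$. Monotonicity of $G(w)/(1-w)$ gives

$$\frac{X(w)+G(w)}{1-w}\ge\frac{G(\rho)}s=y,\qquad w_-\le w<\rho.$$

In all cases, therefore, $a(X)\ge\min(y,\mu)$, where $\mu=\inf(\hat X+\hat G)$.

Given $X(1)=x>0$, the event $\tau>1$ says that $m=\min\hat X$ is positive. Using $\varphi_s(x-sy)=e^{2xy}\varphi_s(x+sy)$, we obtain

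$$\Pr\nolimits_\rho(\Lambda)\le\int_0^\infty\varphi_s(x+sy)\int_0^y2xe^{2xm}E\big[\pi_x(\gamma\min(y,\mu))\mid x,m\big]\,dm\,dx.\tag{A1.2}$$

Fix $x$ and $m$. By Williams' decomposition, we may couple $\hat X$ and $U$ so that they agree until they hit $m$. With $\theta$ measured from that moment, they continue as $m+J(\theta)$ and $m-\beta(\theta)-x\theta$, respectively. The law of $U$ does not depend on $m$.

Since $J(\theta)\ge\beta(\theta)+x\theta$, we have $2m-\hat X\le U$ at all times. Thus $2m-\mu\le M$. Also $\mu\ge m$. The number $\nu=(2m-\mu)_+$ therefore satisfies

$$0\le\nu\le\min(\mu,M),\qquad\mu+\nu\ge2m.$$

Write $\Pi=\pi_x(-\gamma M)$. Lemma 3 gives $\pi_x(\gamma\mu)\le e^{-2\gamma xm}\Pi$. Together with $\pi_x(\gamma y)\le e^{-2\gamma xy}$, this yields

$$\begin{aligned}e^{2xm}\pi_x(\gamma\min(y,\mu))&\le e^{2(1-\gamma)xy}\max\{\Pi,e^{-2x(y-m)}\}\\&\le e^{2(1-\gamma)xy}\big[\Pi+(1-\Pi)e^{-2x(y-m)}\big].\end{aligned}$$

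The inner integral in (A1.2) is thus at most

$$e^{2(1-\gamma)xy}\,[2xy\,p(x)+1-p(x)].\tag{A1.3}$$

*Comparison.* Let $\xi$ have density $\varphi_s(x+sy)/\Psi(ys^{1/2})$ on $x>0$. This density is proportional to $e^{-xy-x^2/(2s)}$, so $y\xi$ is stochastically smaller than a standard exponential. As $p$ is nonincreasing, Chebyshev's covariance inequality gives

$$E[y\xi\,p(\xi)]\le E(y\xi)\,Ep(\xi)\le Ep(\xi).$$

The bracket in (A1.3), evaluated at $\xi$, therefore has mean at most $1+Ep(\xi)$. This is the mean of the bracket in (A1.1). The exponential factor in (A1.3) adds at most

$$\int_0^\infty e^{-u}(e^{2(1-\gamma)u}-1)(1+2u)\,du=d(\gamma).$$

Consequently

$$\Pr\nolimits_\rho(\Lambda)-\Pr\nolimits_\rho(\Gamma)\le d(\gamma)\Psi(ys^{1/2})=\tfrac12d(\gamma)\Pr\nolimits_\rho\{\tau\le1\}.$$

Taking expectations completes the proof. □

## APPENDIX 2

**Proof of Proposition 2.** Let $\mathscr V(V)$ be the class of step functions on $[0,1]$ whose supremum norm and total variation are both at most $V$. The next lemma is a standard type of refinement of Gaussian concentration; compare Talagrand (1984).

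**LEMMA 4.** *For $V,\zeta>0$ there is $N$ such that, for all $s>0$ and $z>\zeta$,*

$$\Pr\Big\{\sup_{f\in\mathscr V(V),\ \|f\|_2\le s}\int_0^1f\,dW>z\Big\}\le Ne^{-(z-\zeta)^2/(2s^2)}.$$

PROOF. Let $W^{(m)}$ be the linear interpolant of $W$ at mesh $1/m$. Integration by parts gives

$$\Big|\int f\,d(W-W^{(m)})\Big|\le V\|W-W^{(m)}\|_\infty.$$

Choose $m$ so that the right side has mean at most $\zeta/2$.

The integral $\int f\,dW^{(m)}$ is the inner product of a standard normal vector in $\mathbb R^m$ with a vector of norm at most $V$. Split the ball of radius $V$ into $N$ sets of diameter at most $\zeta/(2m^{1/2})$. This splits $\mathscr V(V)$ into $N$ classes, on each of which $E\sup\int f\,dW\le\zeta$.

By Gaussian concentration (Borell, 1975), the supremum of a bounded, separable, centered Gaussian process with variances at most $s^2$ exceeds its mean by $u>0$ with probability at most $e^{-u^2/(2s^2)}$. Apply this to each class, restricted to $\|f\|_2\le s$. □

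PROOF OF PROPOSITION 2. Let $t_i=H(X_{(i)})$. The variables $E_i=(n-i)(t_{i+1}-t_i)$ are independent standard exponentials. By convexity of $H$, the ratios $E_i/D_i$ are nondecreasing. With $\epsilon_i=D_i/\hat D_i-E_i$,

$$\hat H_n(X_{(j)})-t_j=-t_1+\sum_{i<j}\frac{\epsilon_i}{n-i}.\tag{A2.1}$$

Let $(k_i)$ be any real sequence. On each maximal block where $\hat D_i$ is constant, let $(\tilde k_i)$ be the nonincreasing least squares fit to $(k_i)$ with weights $E_i$. We claim that

$$\sum k_i\epsilon_i\le\sum\tilde k_i\epsilon_i\le\sum\tilde k_i(1-E_i).\tag{A2.2}$$

On each block, $\epsilon_i/E_i$ is nonincreasing. The first inequality is therefore the characteristic inequality for projection on a convex cone.

For the second, note that $1-E_i-\epsilon_i=1-D_i/\hat D_i$. The initial partial sums of this sequence within a block are nonnegative, and its sum over the block is zero. Summation by parts against the nonincreasing $\tilde k_i$ proves the inequality.

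The sequence $\tilde k$ consists of weighted averages of $k$ over consecutive intervals. Its supremum norm and total variation thus do not exceed those of $k$, and

$$\sum\tilde k_i^2E_i\le\sum k_i^2E_i.\tag{A2.3}$$

Now consider $c_1Q_n(w_1)+c_2Q_n(w_2)$. Since $\hat H_n$ is monotone, we can bound this from above by replacing each $x(w_l)$ with a neighboring order statistic $X_{(j_l)}$, chosen according to the sign of $c_l$. To the left of $X_{(1)}$, take $j_l=1$. The exponential spacings involved, and $t_1$, are uniformly $O_p(n^{-1}\log n)$. Hence (A2.1) gives

$$c_1Q_n(w_1)+c_2Q_n(w_2)\le n^{-1/2}\sum k_i\epsilon_i+o_p(1),$$

where

$$k_i=\frac n{\sigma(n-i)}\sum_{l=1}^2c_l1\{i<j_l\}.$$

This and the following estimates are uniform in $F$, $c_l$ and $w_l$.

We have $j_l/n=1-e^{-t(w_l)}+o_p(1)$. With probability tending to one, the supremum norm and total variation of $k$ are therefore at most a constant $V=V(T)$. Since $\int_0^{1-e^{-t}}(1-u)^{-2}du=v(t)$, we also have

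$$n^{-1}\sum k_i^2=\operatorname{Var}[c_1W(w_1)+c_2W(w_2)]+o_p(1).$$

Next, $\max_j|\sum_{i\le j}(1-E_i)|=O_p(n^{1/2})$. Summation by parts in (A2.3) then gives $n^{-1}\sum\tilde k_i^2\le s^2+o_p(1)$.

By Donsker's theorem, we may couple the process $n^{-1/2}\sum_{i\le nu}(1-E_i)$ with a Brownian motion $W'$, with uniform error $o_p(1)$. Let $f=\tilde k_i$ on $((i-1)/n,i/n]$ for $i<n$, and let $f=0$ on the last cell. After doubling $V$, we have $f\in\mathscr V(V)$. Summation by parts and (A2.2) give

$$c_1Q_n(w_1)+c_2Q_n(w_2)\le\int f\,dW'+o_p(1),\qquad\|f\|_2\le s+o_p(1).$$

Apply Lemma 4 with $s+\delta$ and $z-\delta$ in place of $s$ and $z$, and let $\delta\downarrow0$. □

## REFERENCES

Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Statist.* **11** 3841–3870.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

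Carolan, C. (2002). The least concave majorant of the empirical distribution function. *Canad. J. Statist.* **30** 317–328.

Carolan, C. and Dykstra, R. (2001). Marginal densities of the least concave majorant of Brownian motion. *Ann. Statist.* **29** 1732–1750.

Dümbgen, L., Rufibach, K. and Wellner, J. A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55** 101–107.

Durot, C. and Lopuhaä, H. P. (2014). A Kiefer–Wolfowitz type of result in a general setting, with an application to smooth monotone estimation. *Electron. J. Statist.* **8** 2479–2513.

Fang, Z. (2019). Refinements of the Kiefer–Wolfowitz theorem and a test of concavity. *Electron. J. Statist.* **13** 4596–4645.

Grenander, U. (1956). On the theory of mortality measurement. Part II. *Skand. Aktuarietidskr.* **39** 125–153.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* **11** 1016–1027.

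Kelly, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.* **17** 937–940.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. verw. Gebiete* **34** 73–85.

Kim, A. K. H., Guntuboyina, A. and Samworth, R. J. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* **46** 2279–2306.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's papers. In *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.) 175–176. Cambridge Univ. Press.

Marshall, A. W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. *Ann. Math. Statist.* **36** 69–77.

Millar, P. W. (1979). Asymptotic minimax theorems for the sample distribution function. *Z. Wahrsch. verw. Gebiete* **48** 233–252.

Talagrand, M. (1984). Sur l'intégrabilité des vecteurs gaussiens. *Z. Wahrsch. verw. Gebiete* **68** 1–8.

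Wang, J.-L. (1986). Asymptotically minimax estimators for distributions with increasing failure rate. *Ann. Statist.* **14** 1113–1131.

Williams, D. (1974). Path decomposition and continuity of local time for one-dimensional diffusions, I. *Proc. London Math. Soc. (3)* **28** 738–768.
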